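\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{cors}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{props}[theorem]{Proposition}
\newtheorem{thm}[theorem]{Theorem}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{An approximation scheme for the geometric range assignment problem in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the geometric range assignment problem at most $k$ relays are placed anywhere in the plane so as to connect $n$ given transmitters at minimum total power. The power of a node is the length of its longest link raised to an exponent $\alpha>1$, and any subset of the transmitters may be barred from forwarding data. With one relay and no forwarding transmitters this is the min-power centre problem. We prove that, for every $\alpha>1$ and $\varepsilon>0$, a network within a factor $1+\varepsilon$ of optimal can be constructed deterministically in time $F(\alpha,\varepsilon)(n+k)^{O(1)}$. The bound $k$ is part of the input and is never exceeded. The same algorithm is an approximation scheme for power-$\alpha$ Steiner trees with at most $k$ Steiner points, improving on the known ratio of $3\cdot 2^{\alpha-1}$. The proof shows that a near-optimal network can be assembled from local networks, each drawn from a short list that is computable in advance.\\

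\noindent\textbf{Keywords}: {\small range assignment, relay placement, min-power centre, power-$p$ Steiner trees, approximation schemes}
\end{abstract}

\section{Introduction}
The power that a radio transmitter needs in order to cover a distance $r$ grows like $r^\alpha$, where the path loss exponent $\alpha$ usually lies between $2$ and $4$. A few well-placed relays or cluster-heads can therefore greatly reduce the power consumption of a network. The \textit{geometric range assignment problem} asks for the best positions of a bounded number of such nodes, together with the best choice of links.

Brazil, Ras and Thomas \cite{brt} name this problem as the long-term aim of their work on the \textit{min-power centre}, the optimal position of a single cluster-head that communicates directly with every transmitter. They construct that point for $\alpha=2$. This paper treats any number of cluster-heads and every $\alpha>1$. Since the problem is NP-hard even without relays \cite{fuc}, we look for an approximation scheme.

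Formally, we are given a set $X$ of transmitters that may forward data, a collection $Y$ of \textit{sensors} that may not, and an integer $k$. We must place at most $k$ \textit{relays} in the plane and choose a connected undirected graph on all the nodes in which every sensor is a leaf. The cost is $\sum_v r_v^\alpha$, where $r_v$ is the length of the longest edge at $v$. The case $Y=\emptyset$ is the \textit{one-tier} problem. The case $X=\emptyset$ is the \textit{two-tier} problem, in which the relays are cluster-heads, and for $k=1$ it is the problem of \cite{brt}. Our main result, Theorem \ref{main}, is that a solution with at most $k$ relays and cost at most $1+\varepsilon$ times the optimum can be found in time $F(\alpha,\varepsilon)(n+k)^{O(1)}$, where $n=|X|+|Y|$.

The closest earlier work is by Burt, Ras and Costa \cite{bur}. They minimise the sum of the $\alpha$-th powers of the edge lengths using at most $k$ Steiner points, and show that subdividing a minimum spanning tree has performance ratio at most $3\cdot 2^{\alpha-1}$. This gives the ratio $3\cdot2^{\alpha}$ for the one-tier problem. We know of no better ratio for general $k$. Their objective can be optimised for constant $k$ by the method of \cite{brs}, and heuristics for relays with one-way links appear in \cite{ber}. When all node positions are prescribed and there is no budget, Grandoni \cite{gra} obtains the ratios $3/2+\varepsilon$ for min-power spanning trees and $1.909$ for min-power Steiner trees. When the ranges are prescribed instead, there are approximation schemes for minimising the number of relays in a two-tier network \cite{efr} and for Steiner trees in unit disk graphs \cite{kis}.

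A related problem is $k$-means clustering, whose objective dominates the quadratic two-tier cost when every sensor is repeated many times. It has approximation schemes in fixed dimension \cite{cfs,ckm,frs}. The comparison shows why the budget is delicate. If the sensors form $k$ tight and populous groups, then giving up one relay can raise the cost by an arbitrary factor, so a solution with $(1+\varepsilon)k$ relays cannot in general be repaired. In our problem the same relays must also form a connected network, and they may be needed at many different length scales.

We first identify a number $W$, possibly much smaller than $k$, such that a small fraction of $W$ relays can be given up cheaply, while all but $O(W)$ relays lie near points that can be computed in advance. We then cut the network apart by position and by scale, at the expense of only a small fraction of $W$ relays. Several ingredients are borrowed. Our local scale is a variant of the radius of Mettu and Plaxton \cite{met}. Freeing some centres of an optimal solution, and fixing those that are badly cut by a random partition, are ideas from \cite{cfs,ckm}. Shifted grids go back to \cite{hoc}.

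Section \ref{secDef} gives definitions and creates a reserve of spare relays. Section \ref{secGeo} locates most relays of a near-optimal network, and Section \ref{secLoc} decomposes this network into local pieces. Section \ref{secAlg} uses planarity to select the pieces and proves the main theorem. Section \ref{secLim} briefly discusses its hypotheses.

\section{Definitions and analytical properties}\label{secDef}
Let $X\subset\mathbb{R}^2$ be a finite set and let $Y$ be a finite multiset of points in $\mathbb{R}^2$. Let $k\geq0$ be an integer, with $k\geq1$ if $X=\emptyset$. Put $n=|X|+|Y|$ and $N=n+k+2$. We write $\|\cdot\|$ for the Euclidean norm, $B(p,r)$ for a closed disk, and $|e|$ for the length of an edge.

It takes no extra work to treat a slightly more general cost. Fix $\theta\in[0,1]$, and for a graph $G$ with edge lengths let
$$E(G)=\sum_e|e|^\alpha,\qquad P(G)=\theta\sum_v r_v^\alpha+(1-\theta)E(G).$$
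We call $P(G)$ the \textit{cost} of $G$. Total power is the case $\theta=1$. For a node $v$ let $E(v)=\sum_{e\ni v}|e|^\alpha$.

\bigskip
\noindent\textbf{Definition:} A \textit{network} consists of finitely many relays in the plane, a connected graph on $X$ and the relays, called the \textit{backbone}, and one edge from each sensor to a backbone node. Distinct nodes may share a position. The \textit{geometric range assignment problem} asks for a network of minimum cost with at most $k$ relays. We denote this cost by $P^*$.
\bigskip

The notation $O(\cdot)$ hides constants depending only on $\alpha$. The proof uses constants $\eta,K,H,M,\xi,\delta,\gamma,\zeta$, chosen in this order and depending only on $\alpha$ and $\varepsilon$. The Greek ones are small and the others are large. A subscript, as in $O_H(\cdot)$, allows dependence on that constant and on all earlier ones. Running times count arithmetic operations, powers, logarithms and rounding at unit cost.

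\begin{lem}\label{basic}The following hold for any graph with edge lengths.
\begin{enumerate}
\item[(a)] Deleting edges, shortening edges, and identifying nodes while keeping the lengths do not increase $P$. Adding an edge of length $t$ increases $P$ by at most $2t^\alpha$.
\item[(b)] $\sum_v r_v^\alpha\leq 2E$, and $E\leq P$ for a forest.
\item[(c)] For every $\xi>0$ there is a constant $C_\xi\geq1$ such that, if each edge $e$ is lengthened by at most $x_e$, the new cost is at most $(1+\xi)P+C_\xi\sum_e x_e^\alpha$.
\end{enumerate}
\end{lem}
\begin{pf}
Part (a) and the first claim of (b) are immediate. For a forest, root each component and charge each edge to its end farther from the root. Part (c) follows from the inequality $(s+t)^\alpha\leq(1+\xi)s^\alpha+Ct^\alpha$, which holds for $s,t\geq 0$ with $C$ depending on $\alpha$ and $\xi$.
\end{pf}

Sensors lying on points of $X$ can be attached at no cost, so we assume that there are none. We also assume that $X\cup Y$ has diameter $D>0$. Projecting the relays onto $\mathrm{conv}(X\cup Y)$ lengthens no edge, so an optimal network $G^*$ exists by compactness. By Lemma \ref{basic}(a) we may take $G^*$ to be a tree whose relays lie in this convex hull and not on points of $X$. Since $(D/N)^\alpha\leq P^*\leq ND^\alpha$, one of $O(\log N)$ powers of two, say $U$, satisfies $P^*\leq U\leq2P^*$.

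For $\lambda>0$, which should be thought of as the price of a relay, define
$$\rho_\lambda(p)=\min\{r>0:|Y\cap B(p,r)|\,r^\alpha\geq\lambda\},$$
with $\rho_\lambda=\infty$ if $Y=\emptyset$. If $y_j$ is the $j$-th nearest sensor to $p$, then $\rho_\lambda(p)=\min_j\max\{\|p-y_j\|,(\lambda/j)^{1/\alpha}\}$. Hence $\rho_\lambda$ is $1$-Lipschitz and easy to compute. By definition,
\begin{equation}\label{count}
|Y\cap B(p,r)|<\lambda r^{-\alpha}\quad\text{for }0<r<\rho_\lambda(p).
\end{equation}
A relay $f$ is \textit{$\lambda$-crowded} if another backbone node lies within distance $300\rho_\lambda(f)$ of it. Crowded relays are cheap to remove, which leads to the following lemma.

\begin{lem}\label{reserve}Let $0<\eta\leq1/10$. There are a power of two $W$, with $1\leq W\leq2N$, and a tree network $G_1$ of cost at most $P^*+O(\eta U)$ which has at most $k-\lfloor\eta W\rfloor$ relays, at most $W$ of them $(U/W)$-crowded.
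\end{lem}
\begin{pf}
Let $W\geq1$ be the least power of two for which $G^*$ has at most $W$ relays that are $(U/W)$-crowded, and let $\lambda=U/W$. If $W=1$ take $G_1=G^*$. Otherwise more than $W/2$ relays $f$ are $2\lambda$-crowded, each because of some backbone node $g(f)$.

Root the backbone. Say that two of these relays conflict if one of them is the parent, or the image under $g$, of the other. Every subgraph of the conflict graph has at most twice as many edges as vertices, so the graph is $5$-colourable. There is therefore a conflict-free set of more than $W/10$ such relays. Select the $\lfloor\eta W\rfloor$ members with the smallest values of $E(f)$. These values sum to at most $20\eta U$.

Delete each selected relay $f$. Join its backbone neighbours to the one among them that is nearest to $f$. Each new edge is at most twice as long as the edge it replaces, so this costs $O(E(f))$. Attach the sensors of $f$ to $g(f)$, and write $r=\rho_{2\lambda}(f)$. A sensor edge longer than $r/2$ grows by a factor of at most $601$. By (\ref{count}) there are fewer than $2\lambda(2/r)^\alpha$ other sensor edges at $f$, and their new lengths are at most $301r$. Deleting $f$ thus costs $O(E(f)+\lambda)$, and the total is $O(\eta U)$.

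As there are no conflicts, no new edge ends at a deleted relay. Finally, deletions cannot make a relay crowded.
\end{pf}

From now on we rescale the plane so that $U/W=1$, and we write $\rho=\rho_1$. Thus $P^*\leq W\leq2P^*$ and $E(G_1)=O(W)$. Summing $|e|\leq1+|e|^\alpha$ over $G_1$ gives $D=O(N)$. Cost and relays are now measured in the same unit. We say that a modification has \textit{excess} $x$ if it raises neither the cost nor the number of relays by more than $x$. Lemma \ref{reserve} allows us to spend a small multiple of $W$ in excess.

\section{The geometry of a near-optimal network}\label{secGeo}
Define the \textit{scale} of a point $p$ by
$$h(p)=\min\{\rho(p),\mathrm{dist}(p,X)\}.$$
This function is $1$-Lipschitz and vanishes only on $X$. It is at most $1$ at every sensor and is $O(N)$ on $\mathrm{conv}(X\cup Y)$.

Scan the sensors in order of non-decreasing $\rho$. Call a sensor $z$ a \textit{seed} if no point of $X$ and no earlier seed lies within distance $10\rho(z)$ of it. For each seed $z$ consider the sensors in $B(z,\rho(z))$, and choose the one, $\ell$, that minimises the sum of the $\alpha$-th powers of its distances to the others. Denote this collection of sensors by $Y_\ell$, and let $L$ be the set of chosen sensors.

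\bigskip
\noindent\textbf{Definition:} The \textit{anchors} are the elements of $A=X\cup L$. For any point $p$ let $a(p)$ be an anchor nearest to $p$.

\begin{lem}\label{anchors}The anchors have the following properties.
\begin{enumerate}
\item[(a)] Distinct anchors $a,a'$ satisfy $\|a-a'\|>4h(a)$, and $h(\ell)=\rho(\ell)$ for $\ell\in L$.
\item[(b)] Every point $p$ satisfies $\|p-a(p)\|\leq23h(p)$ and $h(a(p))\leq24h(p)$.
\item[(c)] The collections $Y_\ell$ are disjoint, $Y_\ell$ lies in $B(\ell,4h(\ell))$, and every point $p$ satisfies
$$\left(\frac{\|p-\ell\|}{h(\ell)}\right)^\alpha=O\Big(\sum_{y\in Y_\ell}\|p-y\|^\alpha\Big).$$
\end{enumerate}
\end{lem}
\begin{pf}
Let $\ell$ come from the seed $z$. Then $\rho(\ell)\leq2\rho(z)$. Also $\rho(\ell)\geq\rho(z)/2$. Otherwise $\ell$ was scanned before $z$, so a point of $X$ or a seed earlier than $z$ lies within $5\rho(z)$ of $\ell$ and hence within $6\rho(z)$ of $z$.

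Two seeds $z,z'$ are more than $10\max\{\rho(z),\rho(z')\}$ apart, and $\mathrm{dist}(z,X)>10\rho(z)$. So the $Y_\ell$ are disjoint, and every other anchor is more than $8\rho(z)\geq4\rho(\ell)$ away from $\ell$. This proves (a).

For (b) we may assume $h(p)=\rho(p)$. Some sensor $y$ lies within $\rho(p)$ of $p$, and $\rho(y)\leq2\rho(p)$. Within $10\rho(y)$ of $y$ there is a point of $X$ or a seed $z$ with $\rho(z)\leq\rho(y)$. Hence an anchor lies within $11\rho(y)$ of $y$, and within $23\rho(p)$ of $p$. The second claim follows since $h$ is $1$-Lipschitz.

For (c), the sensors of $Y_\ell$ are within $2\rho(z)\leq4h(\ell)$ of $\ell$, and there are at least $(2h(\ell))^{-\alpha}$ of them. Let $y_0\in Y_\ell$ be nearest to $p$. With sums over $Y_\ell$ we have
$$\sum\|y-\ell\|^\alpha\leq\sum\|y-y_0\|^\alpha\leq2^\alpha\sum\|y-p\|^\alpha.$$
Now sum the inequality $\|p-\ell\|^\alpha\leq2^\alpha(\|p-y\|^\alpha+\|y-\ell\|^\alpha)$ over $Y_\ell$.
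\end{pf}

A relay $f$ of $G_1$ is \textit{matched} to $\ell\in L$ if $f$ is not $1$-crowded and $\|f-\ell\|\leq2h(\ell)$. All other relays, including any introduced later, are \textit{free}. For a matched relay put $d_f=\|f-\ell\|$. Lemma \ref{anchors} gives
\begin{equation}\label{match}
a(f)=\ell,\qquad h(\ell)/24\leq h(f)\leq3h(\ell),\qquad d_f\leq\min\{2,23h(f)\}.
\end{equation}

\begin{lem}\label{matching}No two relays are matched to the same anchor. There are $O(W)$ free relays in $G_1$ and $O(W)$ unmatched anchors in $L$. Moreover $\sum_f(d_f/h(f))^\alpha=O(W)$, where the sum is over matched relays.
\end{lem}
\begin{pf}
Let $f$ be a relay that is not $1$-crowded, and let $\ell=a(f)$. All other backbone nodes are more than $300h(f)$ away from $f$. By Lemma \ref{anchors}(b), $\ell\in L$ and $B(\ell,4h(\ell))\subseteq B(f,119h(f))$. So $f$ is the unique nearest backbone node to every point of $B(\ell,4h(\ell))$. In particular $\ell$ determines $f$. Also, each $y\in Y_\ell$ has an edge of length at least $\|y-f\|$, so the last claim follows from Lemma \ref{anchors}(c) and (\ref{match}).

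The disks $B(\ell,2h(\ell))$, $\ell\in L$, are disjoint and avoid $X$. Call such a disk empty if it contains no backbone node. In that case the sensors in $B(\ell,h(\ell))$, which number at least $h(\ell)^{-\alpha}$, contribute at least $1$ to $E(G_1)$. So $O(W)$ disks are empty. The disk of an unmatched anchor is empty or contains one of the at most $W$ crowded relays. A free relay $f$ is crowded or, by the first paragraph, the disk of $a(f)$ is empty and determines $f$.
\end{pf}

Next we make sure that no sensor edge is much longer than the scale of its sensor. Let $K\geq47$ and $J=K^2$.

\begin{lem}\label{short}There is a tree network $G_2$, with excess $O(K^{1-\alpha}W)$ over $G_1$ and the same matched relays, in which the edge of every sensor $y$ has length at most $Jh(y)$ and
\begin{equation}\label{pin}
\sum_{f\ \mathrm{matched}}\deg(f)\,d_f^\alpha=O(W).
\end{equation}
\end{lem}
\begin{pf}
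Suppose that the backbone node of $G_1$ nearest to $\ell\in L$ is at distance $t>Kh(\ell)$. Place a relay at $\ell$ and join it to that node by a straight path of $\lceil t\rceil$ equal edges. As $h(\ell)\leq1$, the excess is $O(t/h(\ell))$, which is $O(K^{1-\alpha}(t/h(\ell))^\alpha)$. The sensors in $B(\ell,h(\ell))$ contribute at least $(t/(2h(\ell)))^\alpha$ to $E(G_1)$, so the total excess is $O(K^{1-\alpha}W)$.

By Lemma \ref{anchors}(b), each sensor $y$ now has a backbone node within $47Kh(y)$. If its edge $e$ is longer than $K^2h(y)$, reattach $y$ to that node. The new edge has length at most $47|e|/K$, so the total added cost is $O(K^{-\alpha}W)$.

Let $f$ be matched. Its edges longer than $h(f)/2$ contribute $O(E(f))$ to (\ref{pin}), by (\ref{match}). These include all its backbone edges from $G_1$. Its other sensor edges contribute at most $(2d_f/h(f))^\alpha$ by (\ref{count}), and Lemma \ref{matching} bounds the sum of these terms. Each of the $O(W)$ new backbone edges contributes $O(1)$.
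\end{pf}

Note that $E(G_2)=O(W)$ and that $G_2$ has $O(W)$ free relays. Let
$$\varphi(t)=\min\{t,t^\alpha\}.$$
Up to a constant factor, this is the excess of spanning a distance $t$ by $\lceil t\rceil$ equal edges. We have $\varphi(ct)\leq c\varphi(t)$ for $c\leq1$ and $\varphi(ct)\leq c^\alpha\varphi(t)$ for $c\geq1$. The \textit{weight} of a set of segments is the sum of $\varphi$ over their lengths. Let $T$ be a Euclidean minimum spanning tree of $A$.

\begin{lem}\label{mst}The weight of $T$ is $O(W)$, and $\sum_{\ell\in L}h(\ell)^\alpha=O(W)$.
\end{lem}
\begin{pf}
In $G_2$, move each matched relay onto its anchor, and delete all sensors except the unmatched anchors. By (\ref{pin}) we obtain a tree on $A$ and $O(W)$ free relays with $E=O(W)$. Take each maximal connected set of free relays together with its adjacent anchors. Walk around this subtree, and replace the path between each two consecutive anchors by a segment. Every edge lies on at most two such paths.

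A path with two edges $e,e'$ gives a segment of weight $O(|e|^\alpha+|e'|^\alpha)$. A path with $m\geq3$ edges gives weight at most $\sum|e|\leq m+\sum|e|^\alpha$, and at least $m/3$ of its edges join two free relays. There are only $O(W)$ edges of that kind. Together with the edges that join two anchors, the segments form a connected graph on $A$ of weight $O(W)$. Since $\varphi$ is increasing, the weight of $T$ is no larger.

By Lemma \ref{anchors}(a), $h(\ell)^\alpha=\varphi(h(\ell))$ is at most the weight of any edge of $T$ at $\ell$. This proves the second claim unless $|A|=1$, when it follows from $h(\ell)\leq1\leq W$.
\end{pf}

\section{A decomposition into local networks}\label{secLoc}
We now partition positions and scales simultaneously. Let $H\geq1300J$ and $\Lambda=50H^2$, and let $M>2\Lambda^2$ be an integer.

A \textit{shift} is a pair $(u,w)$ of multiples of $1/N$ in $[0,M)$. For $i\in\mathbb{Z}$ put $b_i=2^{u+iM}$ and $t_i=5Mb_i$. Tile the plane by a grid of half-open squares of side $Mb_i$ with a corner at $(wb_i,wb_i)$. A \textit{block} $Q$ of \textit{level} $i$ is the product of one of these squares with the interval $(b_{i-1},b_i]$, and we write $b(Q)=b_{i-1}$. The \textit{region} of $Q$ is the concentric closed square of side $3Mb_i$, which has diameter less than $t_i$. The \textit{home} of a point $p\notin X$ is the block containing $(p,h(p))$. Finally, let
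$$\Delta(p,s)=B(p,\Lambda s)\times[s/\Lambda,\Lambda s].$$

\begin{lem}\label{box}The set $\Delta(p,s)$ meets at most eight blocks, and $B(p,\Lambda s)$ lies in the region of each. For a uniformly random shift, $\Delta(p,s)$ meets more than one block with probability $O_H(1/M)$. Its subset of pairs $(q,t)$ with $\|q-p\|\leq r$ and $|t-s|\leq r$ does so with probability $O_H((r/s+1/N)/M)$.
\end{lem}
\begin{pf}
The set meets at most two levels. If it meets level $i$ then $b_i\geq s/\Lambda$, so the disk has diameter less than $Mb_i$. This proves the first sentence.

A fixed interval of length $x$ meets $u+M\mathbb{Z}$ with probability at most $(x+1/N)/M$, and likewise for $w$. On the subset, $\log_2t$ ranges over an interval of length $O_H(r/s)$. If $u$ puts the subset in a single level $i$, then each coordinate of $q/b_i$ also ranges over an interval of length $O_H(r/s)$. This gives the last bound. The choice $r=\Lambda s$ gives the other.
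\end{pf}

An anchor $\ell\in L$ is \textit{pinned} if $\Delta(\ell,h(\ell))$ meets more than one block. We shall place a relay on every pinned anchor. At an unpinned anchor there need not be a relay, but there will be a backbone node nearby, which other blocks may use without knowing its exact position. To pay for this uncertainty, define the \textit{surcharge} $\sigma(a)=50Jh(a)$ for unpinned $a\in L$, and $\sigma(a)=0$ for all other anchors. The \textit{sensors of} $Q$ are the sensors with home $Q$, other than pinned anchors.

\bigskip
\noindent\textbf{Definition:} A \textit{local network} for $Q$ is a graph, not necessarily connected, whose nodes are the sensors of $Q$, some relays in the region of $Q$, and some \textit{ports}, which are copies of distinct anchors in that region. Each sensor has exactly one edge, leading to a relay or a port. The \textit{charged length} of an edge is its Euclidean length plus the surcharges of any ports at its ends, and cost is computed from charged lengths. We require that
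\begin{enumerate}
\item[(L1)] every component contains an anchor, either as a port or as a sensor;
\item[(L2)] if $\ell\in L$ is a sensor of $Q$, then its edge has charged length less than $\sigma(\ell)$.
\end{enumerate}

The \textit{bridge} on an edge $aa'$ of $T$ is a straight path of $\lceil\|a-a'\|\rceil$ equal edges between ports $a$ and $a'$, with relays as interior nodes. Its cost and its number of relays are $O_K(\varphi(\|a-a'\|))$. This follows from Lemma \ref{anchors}(a) if $\|a-a'\|\leq1$, and from $\sigma\leq50J$ otherwise.

A \textit{plan} consists of a set of bridges and one local network for each block, all but finitely many of them empty. Its cost is the sum of their costs. Its number of relays is their total number of relays plus the number of pinned anchors. A local network or bridge \textit{links} two anchors if they occur in the same component of it. A plan is \textit{connected} if any two anchors are joined by a sequence of links.

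\begin{lem}\label{real}A connected plan can be converted in polynomial time into a network with no larger cost and no more relays.
\end{lem}
\begin{pf}
Place a relay on each pinned anchor, and attach that sensor to it by an edge of length zero. We assign to each anchor $a$ a backbone node $\pi(a)$ with $\|\pi(a)-a\|\leq\sigma(a)$, in order of increasing surcharge. If $a$ is in $X$ or is pinned, $\pi(a)$ is $a$ itself or the relay just placed. Otherwise consider the edge of the sensor $a$. If it ends at a relay, let $\pi(a)$ be that relay. If it ends at a port $a'$, then $\|a-a'\|+\sigma(a')<\sigma(a)$ by (L2), and we put $\pi(a)=\pi(a')$.

Now replace every port $a$ by $\pi(a)$. True lengths are at most charged lengths, so the cost does not increase. Sensors are leaves, so the relays and ports of each component become a connected part of the backbone. This part contains $\pi(a)$ for each anchor $a$ in the component. By (L1) and the connectivity of the plan, the whole backbone is connected.
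\end{pf}

A port $a$ of a local network for $Q$ is \textit{small} if $h(a)<b(Q)/\Lambda$. Let $\mu(Q)$ be the number of anchors occurring in the local network plus the sum of the degrees of its small ports. An edge of $T$ is \textit{borderline} if its length lies in $(b_i/M,t_i]$ for some $i$. Put $\omega=(\log M)/M$. The next proposition is the main step of the proof.

\begin{props}\label{cut}If $M$ is large enough, then for some shift there is a connected plan without bridges, of excess $O(JW/H)+O_H(\omega W)$ over $G_2$, such that:
\begin{enumerate}
\item[(a)] the edge of every sensor $y$ has charged length at most $47Jh(y)$;
\item[(b)] the local networks contain $O(W)$ free relays in total, and their other relays are matched relays of $G_2$, each used only in the home of its anchor, for which (\ref{pin}) holds;
\item[(c)] $\sum_Q\mu(Q)\varphi(b(Q))=O_H(W)$;
\item[(d)] the borderline edges have weight $O_H(\omega W)$.
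\end{enumerate}
\end{props}
\begin{pf}
Lengths $|e|$ and ranges $r_v$ refer to $G_2$ throughout.

\smallskip\noindent\textit{Sites.} Give each edge $e$ a \textit{site} $(p_e,s_e)$. For the edge of a sensor $y$ this is $(y,h(y))$. For a backbone edge $vv'$, let $p_e$ be either end and let $s_e=\max\{h(v),h(v'),|e|\}$. Every backbone end $v$ of $e$ satisfies
\begin{equation}\label{site}
\|p_e-v\|\leq|e|\leq Js_e,\qquad|s_e-h(v)|\leq|e|,\qquad h(v)\leq2Js_e.
\end{equation}
Call a backbone node $v$ \textit{tall} if $r_v>H^2h(v)$. An edge $e$ is \textit{long at} $v$ if $v$ is tall and $|e|>Hh(v)$. Otherwise it is \textit{short at} $v$. At a node of $X$ every edge is long. We record two consequences of (\ref{site}).
\begin{enumerate}
\item[(S1)] If $e$ is short at $v$, then $|e|\leq H^2h(v)$ and $h(v)/(2J)\leq s_e\leq2H^2h(v)$. So its site lies in $\Delta(v,h(v))$. If $v$ is matched to $\ell$, the site also lies in $\Delta(\ell,h(\ell))$, by (\ref{match}).
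\item[(S2)] If $e$ is long at $v$, then $|e|/J\leq s_e\leq2|e|$. So its site lies in $\Delta(v,x)$ whenever $x/H\leq|e|\leq x$.
\end{enumerate}

\noindent\textit{Construction.} Put each edge $e$ into the block containing its site. Its sensor end, if any, is unchanged, except that a pinned anchor becomes a port. A backbone end $v$ is replaced by the port $a(v)$ if $e$ is long at $v$, or if $v$ is matched to a pinned anchor. Otherwise it is replaced by a copy of the relay $v$, with one copy for each block that needs it. Loops are discarded.

Call $v$ \textit{split} if it has more than one copy. By (S1) and Lemma \ref{box}, a relay has at most eight copies, and a matched relay can only have a copy in the home of its anchor. So split relays are free. We add the following \textit{connectors}. If $v$ is split, join each copy to the port $a(v)$ of its block by a straight path of $\lceil23h(v)\rceil$ equal edges. If $v$ is tall and has exactly one copy, join that copy to the port $a(v)$ by a single edge. By (S1), (S2) and Lemma \ref{box}, all nodes lie in the required regions.

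Form the union of the local networks and identify all occurrences of each anchor. The nodes that replace a given $v$ then lie in one component. Since $G_2$ is connected, the union is connected, and it contains every anchor. This proves (L1) and the connectivity of the plan.

\smallskip\noindent\textit{Lengths.} For any $v$ we have
\begin{equation}\label{move}
\|v-a(v)\|+\sigma(a(v))\leq1300Jh(v).
\end{equation}
So replacing an end at which $e$ is long adds at most $1300J|e|/H\leq|e|$ to its charged length. Replacing a matched relay $v$ by its pinned anchor adds at most $d_v\leq23h(v)\leq46Js_e$. This proves (a), and hence (L2).

\smallskip\noindent\textit{Cost.} Choose the shift at random. Call a node \textit{unlucky} if it is a pinned anchor, a relay matched to one, a split relay, or a tall node $v$ for which $\Delta(v,r_v)$ meets more than one block. Each node is unlucky with probability $O_H(1/M)$. We pay separately, using Lemma \ref{basic}(a), for every edge of $G_2$ with an unlucky end. By the length bounds above and (\ref{pin}), the expected payment is $O_H(W/M)$.

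Every other edge of $G_2$ is stretched by a factor $1+O(J/H)$. Consider how the edges at a lucky backbone node $v$ are distributed. If $v$ is not tall, they all go to one copy. Suppose that $v$ is tall. Its edges of length at least $r_v/H$ are long, and by (S2) they go to one port of one block. For $j\geq1$, its long edges with lengths in $[r_v/H^{j+1},r_v/H^j]$ go to at most eight ports. Its short edges go to one copy and are shorter than $r_v/H$. So, before stretching, the term $r_v^\alpha$ is replaced by terms summing to at most $(1+O(1/H))r_v^\alpha$. By (\ref{move}), the connector of a tall relay $v$ with one copy has charged length at most $r_v/H$. These edges and connectors therefore cost at most $P(G_2)+O(JW/H)$.

The copies and connectors of a split relay $v$ have excess $O_K(1+h(v))$. By (\ref{site}) and Lemma \ref{box}, $v$ is split with probability $O_H(\min\{1,r_v/h(v)+1/N\}/M)$. Since $h(v)=O(N)$ and $r_v\leq1+r_v^\alpha$, the expectation of
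\begin{equation}\label{splitsum}
\sum_{v\ \mathrm{split}}(1+h(v))
\end{equation}
is at most $O_H(1/M)\sum_{v\ \mathrm{free}}(1+r_v^\alpha)=O_H(W/M)$.

The relay on a matched pinned anchor replaces the relay matched to it. The expected number of unmatched pinned anchors is $O_H(W/M)$, by Lemma \ref{matching}. An edge of $T$ is borderline with probability $O(\omega)$. Hence, using Lemma \ref{mst}, there is a shift for which the separate payment, the sum (\ref{splitsum}), the number of unmatched pinned anchors and the weight of the borderline edges add up to $O_H(\omega W)$. Fix this shift. The bound on the excess follows, as do (b) and (d). For (b), note that a matched relay gains at most one edge.

\smallskip\noindent\textit{Proof of (c).} An edge $e$ in $Q$ that is long at some end has $b(Q)<2|e|$, so such ends contribute $O(E(G_2))$. A connector of $v$ in $Q$ has $b(Q)<\Lambda h(v)$. It contributes $O_H(r_v^\alpha)$ if $v$ is tall and $O_H(h(v))$ if $v$ is split, and both kinds sum to $O_H(W)$. Every other use of an anchor is a use of some $\ell\in L$ in one of the at most eight blocks meeting $\Delta(\ell,h(\ell))$. There $b(Q)<\Lambda h(\ell)$, so $\ell$ is not a small port, and it contributes $O_H(h(\ell)^\alpha)$. Lemma \ref{mst} completes the proof.
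\end{pf}

Connectivity still ties different levels together. We now remove this dependence. An \textit{$i$-cluster} is a component of the graph on $A$ that joins anchors at distance at most $t_i$. Equivalently, it is a component of the forest formed by the edges of $T$ of length at most $t_i$. An edge of $T$, or its bridge, has \textit{level} $i$ if its length lies in $(t_{i-1},t_i]$. Two clusters are linked if they contain linked anchors.

\bigskip
\noindent\textbf{Definition:} A plan is \textit{layered} if, for every $i$, any two $(i-1)$-clusters in the same $i$-cluster are joined by a sequence of links between $(i-1)$-clusters, made by local networks and bridges of level $i$.
\bigskip

A layered plan is connected. This follows by induction on $i$, starting from a level at which all clusters are single anchors.

\begin{lem}\label{layer}The plan of Proposition \ref{cut} can be made layered by adding bridges, with excess $O_H(\omega W)$.
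\end{lem}
\begin{pf}
Fix $i$, and partition $A$ into the classes generated by the $(i-1)$-clusters and the local networks of level $i$. A local network of lower level has all its anchors in one $(i-1)$-cluster. Since the plan is connected, there are at most $1+\sum\mu(Q)$ classes, where the sum is over blocks of level greater than $i$.

Go through the edges of $T$ with lengths in $(t_{i-1},b_i/M]$, and add a bridge whenever it merges two classes. Each such edge has weight at most $\varphi(b_i)/M$. Since $\sum_{i<j}\varphi(b_i)\leq2\varphi(b_{j-1})$, the weight added over all levels is at most
$$\frac2M\sum_Q\mu(Q)\varphi(b(Q))=O_H(W/M).$$
Finally add the bridges on all borderline edges. For each $i$, the two ends of every edge of $T$ of level $i$ are now in the same class, so the plan is layered.
\end{pf}

It remains to show that the local networks can be taken from short lists.

\begin{props}\label{round}Let $0<\xi<1$. From the input, the scaling and the shift one can compute, for any block, a \textit{catalogue} of $O_\xi((\log N)^c)$ local networks, where $c=O_\xi(1)$, in time $O_\xi(N^{O(1)})$. The local networks in the plan of Lemma \ref{layer} can be replaced by members of their catalogues, with excess $O_H(\xi W)$, so that the plan remains layered.
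\end{props}
\begin{pf}
Fix a block $Q$ of level $i$ and write $b=b(Q)$. Let $\beta$ be the sum of four quantities for its local network: the cost, the number of free relays, $\mu(Q)\varphi(b)$, and $\sum\deg(f)d_f^\alpha$ over the matched relays. By Proposition \ref{cut}, the values of $\beta$ sum to $O_H(W)$ over all blocks. We incur excess $O(\xi\beta)$ in $Q$, apart from some terms that total $O(\xi)$ over the whole plan. Empty local networks are left alone.

\smallskip\noindent\textit{Ports.} Let $\delta<1/\Lambda$, and divide the region into $O_\delta(1)$ cells of diameter at most $\delta b$. In each cell that contains anchors, choose one of least surcharge as its representative. By Lemma \ref{anchors}(a), a port $a$ that differs from its representative $a'$ is small. Also $a$ and $a'$ lie in the same $(i-1)$-cluster.

If $\delta b\leq1$, move the edges at $a$ to the port $a'$. Otherwise turn $a$ into a free relay and join it to the port $a'$ by a straight path of $\lceil\delta b\rceil$ equal edges. By Lemma \ref{basic} the excess is at most $\xi\beta+O_K(C_\xi\mu(Q)\varphi(\delta b))$, which is at most $2\xi\beta$ for small $\delta$. No link between $(i-1)$-clusters is lost. There are now $O_\delta(1)$ ports. Delete edges on cycles until the local network is a forest.

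\smallskip\noindent\textit{Blocks with $b\leq1/(\gamma\xi)$.} Anchors with home $Q$ are more than $4b$ apart. So there are $O_M(1)$ of them, and $O_M(1)$ matched relays. Every sensor of $Q$ has scale greater than $b$. Covering the square of $Q$ by cells of diameter $b$ and applying (\ref{count}) shows that $Q$ has $O_M(b^{-\alpha})$ sensors.

Move each free relay by at most $\gamma\min\{b,1\}$ to a fixed grid of $O_\gamma(1)$ points in the region. Let $\tau=\gamma/N$. Move each matched relay $f$ by at most $\gamma d_f+\tau$ to one of $O_\gamma(\log N)$ fixed points around its anchor $\ell$. Suitable points are $\ell$ itself and $O_\gamma(1)$ grid points in each annulus about $\ell$ with radii $2^j\tau$ and $2^{j+1}\tau$, $j\geq0$, out to radius $2h(\ell)\leq2$.

If there are $m\geq1$ free relays, the forest has $O_\delta(m)$ edges other than sensor edges. The free relays thus contribute $O_\delta(\gamma m)$ to the sum in Lemma \ref{basic}(c), even with their sensor edges included, and $m=O(\beta)$. The matched relays contribute $O(\gamma\beta)$, plus $O(\tau^\alpha)$ for each incident edge. The whole plan has $O(N)$ such edges. For small $\gamma$ the excess is therefore as claimed. Merge free relays that share a grid point, leaving $O_\gamma(1)$ relays and ports.

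An anchor $\ell$ that is a sensor of $Q$ has $h(\ell)>b$ and $h(\ell)=\rho(\ell)\geq1/N$. Its edge has grown by at most $\delta b+2^{M+1}\gamma b+\tau$, which is less than $h(\ell)$ for small $\gamma$. By Proposition \ref{cut}(a), condition (L2) still holds.

For each node that serves a sensor, round the largest charged length of its sensor edges up to a number $\tau(1+\xi)^j$ with $j\geq0$. Call this its \textit{reach}. These lengths are $O_K(1)$, so there are $O_\gamma(\log N)$ possible reaches. Keep the edges of sensors that are anchors. Attach every other sensor to the nearest node whose reach covers it, using charged lengths and a fixed rule for ties. No sensor edge gets longer. At most $n$ values $r_v^\alpha$ increase, each to at most $(1+\xi)^\alpha r_v^\alpha+\tau^\alpha$. Links and (L1) are unaffected.

The result is determined by $O_\gamma(1)$ relays and ports, the edges among them, their reaches, and the edges of $O_M(1)$ anchors. Each of these items has $O_\gamma(\log N)$ possible values.

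\smallskip\noindent\textit{Blocks with $b>1/(\gamma\xi)$.} Here $b>1$, so there are no sensors and no matched relays. By (L1), $\beta\geq\varphi(b)=b$. Repeatedly delete relays of degree one. The remaining forest is a union of $O_\delta(1)$ \textit{chains}. These are paths whose interior nodes are relays of degree two, and whose ends are ports or relays of higher degree.

Put $g=\gamma b>1/\xi$. Move each relay of higher degree by at most $g$ to a fixed grid of $O_\gamma(1)$ points in the region. Consider a chain with $q$ edges whose ends were at distance $z$. By convexity its edges contributed at least $z^\alpha/q^{\alpha-1}$ to $E$. By Lemma \ref{basic}(b), these quantities sum to at most the cost of the forest.

Replace the chain by a straight one with $q'$ equal edges, where $q'$ is the least number of the form $\lceil(1+\xi)^j\rceil$ that is at least $\max\{q,g\}$. Then $q'\leq(1+\xi)(q+g)+1$. Without the displacement of its ends and the surcharges, the new chain would cost at most
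$$(q'+1)(z/q')^\alpha\leq(1+\xi)z^\alpha/q^{\alpha-1}.$$
The displacement lengthens each edge by at most $2g/q'$, and $q'(2g/q')^\alpha\leq2^\alpha g$. By Lemma \ref{basic}(c), the true cost is at most $(1+\xi)^2z^\alpha/q^{\alpha-1}+O_K(C_\xi g)$. Summing over the chains gives excess $O(\xi\beta)+O_\delta(\gamma b)$, which is $O(\xi\beta)$ for small $\gamma$. Links are unchanged.

We have $q+g=O(\beta)=O_H(N)$, so there are $O_\xi(\log N)$ possible values of $q'$. The result is determined by the ends and the values $q'$ of $O_\delta(1)$ chains.

\smallskip
In both cases the catalogue is obtained by enumerating all descriptions of the stated form and keeping those that define local networks. The constants $\delta$ and $\gamma$ are determined by $\xi$ and the earlier constants. Since $(\log N)^c=O_\xi(N)$, the time bound follows.
\end{pf}

\section{The significance of planarity to the selection of local networks}\label{secAlg}
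We must choose one member of each catalogue, together with some bridges, so as to obtain a cheap layered plan. A cluster may be long and thin, and may pass through many regions, so the choices are not independent. In the plane they become independent, apart from the budget, once a few clusters have been set aside.

Let $\Gamma_i$ be the graph whose vertices are the $(i-1)$-clusters, two being adjacent if their distance is at most $t_i$. Its components correspond to the $i$-clusters. Let $m_i$ be its number of non-isolated vertices. This graph need not be planar, but we can still apply the following theorem of Lipton and Tarjan \cite{lip}: given a planar graph with $m$ vertices and an integer $s\geq1$, one can find in polynomial time $O(m/\sqrt s)$ vertices whose removal leaves components with at most $s$ vertices each.

\begin{lem}\label{sep}For any $\zeta>0$ one can find in polynomial time a set $Z_i$ of at most $\zeta m_i$ vertices such that every component of $\Gamma_i-Z_i$ has $O_\zeta(1)$ vertices.
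\end{lem}
\begin{pf}
The Delaunay graph of a finite point set joins two points when their Voronoi cells share an edge, and it is planar. Any two points $x,y$ of the set are joined in this graph by a path inside the closed disk with diameter $xy$ (compare \cite{dob}). Indeed, the cells meeting the segment $xy$ induce a connected subgraph. A point of the set that is nearest to some $p\in xy$ is within $\min\{\|p-x\|,\|p-y\|\}$ of $p$, and so lies in the disk.

Let $\mathcal F$ be any family of $(i-1)$-clusters, and take the Delaunay graph of their union. By the path property each cluster induces a connected subgraph. Contract the clusters and keep only edges that belong to $\Gamma_i$. This gives a planar graph $\Gamma(\mathcal F)$.

For each edge of $\Gamma_i$ fix a closest pair of points in its two clusters. The disk with this pair as diameter meets at most $\kappa=O_M(1)$ clusters, because distinct clusters are more than $2^{-M}t_i$ apart. These clusters are pairwise adjacent in $\Gamma_i$.

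We count edges by sampling, as in \cite{cla}. Put each non-isolated cluster into $\mathcal F$ independently with probability $1/2$. With probability at least $2^{-\kappa}$, both ends of a given edge are chosen and no other cluster meeting its disk is chosen. The edge then belongs to $\Gamma(\mathcal F)$. Hence $\Gamma_i$ has at most $3\cdot2^\kappa m_i$ edges. So, for some $d=O_\zeta(1)$, the set $Z'$ of vertices of degree greater than $d$ has size at most $\zeta m_i/2$.

Now let $\mathcal F$ consist of the non-isolated vertices outside $Z'$. Find a set $Z''\subseteq\mathcal F$ of size at most $\zeta m_i/(2d+2)$ such that the components of $\Gamma(\mathcal F)-Z''$ have $O_\zeta(1)$ vertices. Let $Z_i$ consist of $Z'$, $Z''$ and the neighbours of $Z''$ in $\Gamma_i$. Then $|Z_i|\leq\zeta m_i$.

The ends of any edge of $\Gamma_i-Z_i$ are joined in $\Gamma(\mathcal F)$ by a path through clusters meeting its disk. These clusters are equal or adjacent to its ends in $\Gamma_i$, so none is in $Z''$. Thus each non-trivial component of $\Gamma_i-Z_i$ lies within a component of $\Gamma(\mathcal F)-Z''$.
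\end{pf}

Call a level \textit{active} if it contains an edge of $T$ or the home of a sensor. There are at most $2n$ active levels. At any other level the local networks may be emptied, and a layered plan remains layered. Call a block \textit{active} if its level is active and its region contains an anchor. There are $O(n^2)$ active blocks, including the homes of all sensors, and by (L1) no other blocks are needed.

For an active level $i$, call the components of $\Gamma_i-Z_i$ \textit{groups}. The anchors in a region of level $i$ lie in pairwise equal or adjacent clusters, and so do the ends of a bridge of level $i$. Each block or bridge therefore touches at most one group of its level.

A plan is \textit{admissible} if the following holds for every group, using the links of its level $i$. If the group is a whole component of $\Gamma_i$, its clusters are all joined to one another. Otherwise each of its clusters is joined to some member of $Z_i$.

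\begin{lem}\label{adm}Every layered plan is admissible. An admissible plan can be made layered in polynomial time by adding bridges, with excess $O_M(\zeta W)$.
\end{lem}
\begin{pf}
A group that is not a whole component has a neighbour in $Z_i$, which gives the first claim. For the second, go through the bridges of level $i$, and add each one that merges two classes of joined $(i-1)$-clusters. The plan is then layered. Every class that takes part in a merger contains a member of $Z_i$, so at most $\zeta m_i$ bridges are added at level $i$. Each has excess $O_K(\varphi(t_i))$.

The tree $T$ has at least $m_i/2$ edges of level $i$, each of weight at least $2^{-M\alpha}\varphi(t_i)$. So $\sum_im_i\varphi(t_i)=O_M(W)$ by Lemma \ref{mst}.
\end{pf}

\begin{lem}\label{dp}Let $k'\leq k$. Among admissible plans with at most $k'$ relays that use catalogue members in the active blocks and nothing in the others, a cheapest one can be found in time $O_\zeta(N^{O(1)})$, if one exists.
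\end{lem}
\begin{pf}
A sequence of links that starts in a group can leave it only by reaching $Z_i$. So the condition for a group depends only on the blocks and bridges that touch it.

We use dynamic programming. Treat the groups in turn, and for each group treat its blocks and bridges in turn. At a block choose a catalogue member, and at a bridge decide whether to use it. The state records the number of relays used so far, starting from the number of pinned anchors. It also records the partition that the chosen links induce on the clusters of the current group and one extra element standing for all of $Z_i$. For each state store the least cost. When a group is finished, discard the states that violate its condition and forget the partition. Blocks and bridges touching no group affect only the cost and the number of relays.

There are $O_\zeta(N)$ states at each of $O(n^2)$ stages, and $O_\xi(N)$ choices at each stage.
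\end{pf}

These results lead to the following algorithm.\\

\noindent\textbf{Algorithm}\\
\noindent\textbf{Input}: the transmitters $X$ and $Y$, the bound $k$, and $\varepsilon>0$\\
\noindent\textbf{Output}: a network with at most $k$ relays\\
\texttt{-\hspace{0.5cm}For every candidate $U$, every $W$ and every shift do}\\
\texttt{-\hspace{1.5cm}Rescale so that $U=W$, and put $R=\lfloor\eta W/2\rfloor$}\\
\texttt{-\hspace{1.5cm}Construct $A$, $T$, the pinned anchors and the sets $Z_i$}\\
\texttt{-\hspace{1.5cm}Construct the catalogues of the active blocks}\\
\texttt{-\hspace{1.5cm}Apply Lemma \ref{dp} with $k'=k-R$}\\
\texttt{-\hspace{1.5cm}If a plan is found, apply Lemmas \ref{adm} and \ref{real} to it}\\
\texttt{-\hspace{0.5cm}Return the cheapest network found with at most $k$ relays}\\

In the last step the costs are compared in the original units.

\begin{thm}\label{main}Let $\alpha>1$, $\theta\in[0,1]$ and $\varepsilon>0$. For every instance $(X,Y,k)$ in the Euclidean plane, the algorithm returns a network with at most $k$ relays and cost at most $(1+\varepsilon)P^*$. It is deterministic and runs in time $F(\alpha,\varepsilon)(n+k)^{O(1)}$ for some function $F$, where the exponent is an absolute constant.
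\end{thm}
\begin{pf}
Consider the iteration in which $P^*\leq U\leq2P^*$, the number $W$ is that of Lemma \ref{reserve}, and the shift is that of Proposition \ref{cut}. The network $G_1$ has at most $k-2R$ relays. Lemma \ref{short}, Proposition \ref{cut}, Lemma \ref{layer} and Proposition \ref{round} turn it into a layered plan made from catalogue members, with total excess
$$O(K^{1-\alpha}W)+O(K^2W/H)+O_H(W(\log M)/M)+O_H(\xi W).$$
Choose $K$, $H$, $M$ and $\xi$ in this order so that the sum is at most $\eta W/2$. The increase in the number of relays is an integer, so it is at most $R$. The plan therefore has at most $k-R$ relays.

After emptying the inactive blocks, this plan is among those considered in Lemma \ref{dp}. So the algorithm finds an admissible plan with at most $k-R$ relays and cost at most $P^*+O(\eta W)$. Choose $\zeta$ so that the excess in Lemma \ref{adm} is at most $\eta W/2$. That step then adds at most $R$ relays.

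The resulting network has at most $k$ relays. Since $W\leq2P^*$, its cost is at most $(1+O(\eta))P^*$. The hidden constant depends only on $\alpha$, so $\eta$ can be fixed at the outset to make this at most $(1+\varepsilon)P^*$.

There are $O(M^2N^2\log^2N)$ iterations. In each of them the rescaled diameter is $O(N^2)$, so all bridges have polynomial size and the iteration takes time $O_\zeta(N^{O(1)})$.
\end{pf}

Taking $\theta=1$ with $X=\emptyset$, then $\theta=1$ with $Y=\emptyset$, and then $\theta=0$ with $Y=\emptyset$ gives the following.

\begin{cors}For every fixed $\alpha>1$, each of the following planar problems has an approximation scheme with running time polynomial in $n+k$:
\begin{enumerate}
\item placing at most $k$ interconnected cluster-heads that serve $n$ sensors, at minimum total power;
\item adding at most $k$ relays to connect $n$ forwarding transmitters, at minimum total power;
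\item finding a tree on $n$ terminals and at most $k$ Steiner points that minimises $\sum_e|e|^\alpha$.
\end{enumerate}
\end{cors}

\section{A brief look at the hypotheses}\label{secLim}
The restriction to the plane cannot be removed unless $\mathrm{P}=\mathrm{NP}$. Fuchs \cite{fuc} proved that in $\mathbb{R}^3$ the case $k=0$, $Y=\emptyset$, $\theta=1$ is APX-hard for every $\alpha>1$. In our proof the dimension matters, beyond the values of constants, only in Lemma \ref{sep}.

The exponent $\alpha$ must also be treated as a constant. For $\theta=1$, a network whose longest edge has length $t$ costs between $t^\alpha$ and $Nt^\alpha$. With $Y=\emptyset$ and $\alpha=\lceil4\log_2(2N)\rceil$, a $2$-approximation would therefore approximate the Euclidean bottleneck Steiner tree problem within a factor of $2^{1/4}$. Wang and Du \cite{wan} showed that achieving any factor below $\sqrt2$ for that problem is NP-hard.

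Finally, all our links are bidirectional, as in the star of \cite{brt}. Lemma \ref{layer} counts connected components, and the argument does not carry over to strong connectivity with one-way links. We leave that version of the problem with $k$ relays open.

\section{Conclusion}
We have shown that the planar geometric range assignment problem with bidirectional links can be approximated to any fixed accuracy in polynomial time, for every path loss exponent $\alpha>1$ and without exceeding the relay budget. The result covers one-tier, two-tier and mixed networks, as well as power-$\alpha$ Steiner trees. It rests on the fact that, once a reserve of relays has been set aside, a near-optimal network can be assembled from local networks drawn from short catalogues. The function $F$ produced by the proof is far too large for practical use, and it would be worthwhile to determine how far it can be reduced.

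\begin{thebibliography}{99}
\bibitem{ber} F. Bernardini, D. Biediger, I. Pineda, L. Kleist, A.T. Becker, Using mobile relays to strongly connect a minimum-power network between terminals complying with no-transmission zones, arXiv:2504.03747 (2025).
\bibitem{brs} M. Brazil, C.J. Ras, K.J. Swanepoel, D.A. Thomas, Generalised $k$-Steiner tree problems in normed planes, arXiv:1111.1464 (2011).
\bibitem{brt} M. Brazil, C.J. Ras, D.A. Thomas, A geometric characterisation of the quadratic min-power centre, arXiv:1307.1222 (2013).
\bibitem{bur} C. Burt, C. Ras, A.M. Costa, Algorithms for the power-$p$ Steiner tree problem in the Euclidean plane, Revista de Inform\'atica Te\'orica e Aplicada 25(4) (2018), 28--42.
\bibitem{cla} K.L. Clarkson, P.W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989), 387--421.
\bibitem{cfs} V. Cohen-Addad, A.E. Feldmann, D. Saulpic, Near-linear time approximation schemes for clustering in doubling metrics, arXiv:1812.08664 (2018).
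\bibitem{ckm} V. Cohen-Addad, P.N. Klein, C. Mathieu, Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics, arXiv:1603.09535 (2016).
\bibitem{dob} D.P. Dobkin, S.J. Friedman, K.J. Supowit, Delaunay graphs are almost as good as complete graphs, Discrete Comput. Geom. 5 (1990), 399--407.
\bibitem{efr} A. Efrat, S.P. Fekete, J.S.B. Mitchell, V. Polishchuk, J. Suomela, Improved approximation algorithms for relay placement, arXiv:1511.02525 (2015).
\bibitem{frs} Z. Friggstad, M. Rezapour, M.R. Salavatipour, Local search yields a PTAS for $k$-means in doubling metrics, SIAM J. Comput. 48 (2019), 452--480.
\bibitem{fuc} B. Fuchs, On the hardness of range assignment problems, ECCC Report TR05-113 (2005).
\bibitem{gra} F. Grandoni, On min-power Steiner tree, Proc. ESA 2012, LNCS 7501, 527--538.
\bibitem{hoc} D.S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985), 130--136.
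\bibitem{kis} S. Kisfaludi-Bak, D. Marx, Approximation schemes for Subset TSP and Steiner Tree on geometric intersection graphs, arXiv:2603.26397 (2026).
\bibitem{lip} R.J. Lipton, R.E. Tarjan, Applications of a planar separator theorem, SIAM J. Comput. 9 (1980), 615--627.
\bibitem{met} R.R. Mettu, C.G. Plaxton, The online median problem, SIAM J. Comput. 32 (2003), 816--832.
\bibitem{wan} L. Wang, D.-Z. Du, Approximations for a bottleneck Steiner tree problem, Algorithmica 32 (2002), 554--561.
\end{thebibliography}

\end{document}
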